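# The Fairness Exponent of Covariance-Robust Dynamic Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermarking detector is fair if its false alarm rate does not depend on the unknown covariance of the sensor noise. We ask how fair a detector can be and still work. We consider a Gaussian LTI system in steady state whose measurement noise covariance lies in a simplex of positive definite matrices. The attacker injects white noise that moves the covariance out of the simplex but keeps it in the affine hull. We find a threshold $R^*$. For every $R<R^*$, a randomized test on $\ell$ samples detects the attack with probability tending to one, while all its false alarm rates agree to within $e^{-\ell R}$. For $R>R^*$, no such test is asymptotically better than a coin toss. The threshold is the value of an obstacle problem for plurisubharmonic functions. It is finite and strictly larger than the Chernoff–Stein exponent, so false alarms can be equalized more precisely than they can be suppressed. Every rate below $R^*$ survives sufficiently slow drift of the covariance, with a drift bound independent of $\ell$. For scale uncertainty without process noise, we solve the obstacle problem explicitly and show that drift at any speed costs nothing.

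## I. Introduction

One attack detector is often installed on many copies of a cyberphysical system, and these copies operate in different conditions. If the detector raises more false alarms where sensors are noisier, then some users bear more of its cost than others.

Dynamic watermarking [2], [3] was developed for known noise distributions. Olfat et al. [1] extended it to a measurement noise covariance that is only known to lie in a simplex, and that is either fixed or slowly varying. They proposed treating this covariance as a protected attribute. Here we determine how accurately it can be protected against attacks that inject white noise.

### A. Fairness

Equal opportunity [4] asks for the same false alarm rate at every admissible covariance. The work in [1] argues from Wilks' theorem that a likelihood ratio test has this property in the limit, at each interior point of the simplex. That statement gives no rate, and it covers neither the boundary nor drift.

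We measure unfairness by the *gap*, the largest difference between two false alarm rates. Suppose the attacked covariance lies in the affine hull of the simplex. The alarm probability is analytic in the covariance, so a test with zero gap cannot see the attack. The question is therefore how small a positive gap can be.

The obvious way to make the gap small is to make all false alarms rare. By the Chernoff–Stein lemma, this gives at best $e^{-\ell D_*+o(\ell)}$, where $D_*$ is the smallest Kullback–Leibler rate from the attack to the simplex. We find the optimal exponent (Theorem 1) and show that it always exceeds $D_*$ in this model (Theorem 2). We then treat drift (Theorems 3 and 5) and give an explicit solution for scale uncertainty without process noise (Theorem 4).

### B. Relation to Earlier Work

Statisticians call a test with zero gap *similar*. Wijsman [5] and Linnik [6] studied such tests through Laplace transforms and analytic functions, and we follow that viewpoint. Nearly similar tests have been built numerically for specific problems [7]. Recent Chernoff–Stein lemmas for composite hypotheses [8], [9] concern the size of error probabilities, not their variation over the null. Related tradeoffs between bias and magnitude appear in population recovery [10], where they are studied by complex analysis, and in polynomial approximation [11]. We know of no earlier determination of the exponent of the gap.

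Several of our tools are borrowed. The link between plurisubharmonic envelopes and weighted spaces of holomorphic functions is developed by Berman [12]. The translation argument in Lemma 4 adapts a device from [12], [13]. Parity vectors come from fault detection [14], and bias reduction by linear codes comes from random number generation [15]. Sect. IV uses the classical hodograph method.

### C. Outline

Sect. II gives the model and the results we cite. Sect. III-A finds the exponent for fixed covariance, and Sect. III-B treats slowly varying covariance. Sect. IV gives explicit results for scale uncertainty.

## II. Preliminaries

### A. LTI System Model

Consider the system and observer
$$
\begin{aligned}
x_{n+1}&=Ax_n+Bu_n+w_n, & y_n&=Cx_n+z_n+v_n,\\
\hat x_{n+1}&=A\hat x_n+Bu_n+Lr_n, & r_n&=C\hat x_n-y_n,
\end{aligned}
$$
with $x_n\in\mathbb R^p$ and $y_n\in\mathbb R^m$. The input is $u_n=K\hat x_n+e_n$, where $e_n$ is the watermark. The noises $w_n\sim\mathcal N(0,\Sigma_W)$ and $z_n\sim\mathcal N(0,\Sigma_Z)$ are white, and are independent of each other and of the watermark. The matrices $A+BK$ and $A+LC$ are Schur stable. The system is in steady state, meaning that it has run since $n=-\infty$.

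The covariance $\Sigma_W\succeq0$ is known. The covariance $\Sigma_Z$ lies in the convex hull $\Omega$ of $d\ge2$ affinely independent positive definite matrices.

The error $\delta_n=\hat x_n-x_n$ satisfies
$$
\delta_{n+1}=(A+LC)\delta_n-w_n-L(z_n+v_n),\qquad r_n=C\delta_n-z_n-v_n. \tag{1}
$$
When $v_n\equiv0$, the residual has spectral density $H(\Sigma_Z+N)H^*$, where
$$
\begin{aligned}
H(\omega)&=I+C(e^{i\omega}I-A-LC)^{-1}L,\\
N(\omega)&=C(e^{i\omega}I-A)^{-1}\Sigma_W(e^{i\omega}I-A)^{-*}C^{\mathsf T}.
\end{aligned}
$$
Note that $\det H=\det(e^{i\omega}I-A)/\det(e^{i\omega}I-A-LC)$. So outside a finite set of frequencies, $H$ is invertible and $N$ is finite. We write $\langle\cdot\rangle$ for the average over $\omega\in[0,2\pi]$.

### B. Attack Model

The attacker injects independent white noise $v_n\sim\mathcal N(0,\Sigma_S)$. This is the case $\alpha=0$, $\eta_n\equiv0$ of the model in [1]. It leaves the watermark intact, so detection rests entirely on the covariance.

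The residuals behave as if the noise covariance were $\Sigma_*=\Sigma_Z+\Sigma_S$. We assume throughout that
$$
\Sigma_*\in\operatorname{aff}(\Omega)\setminus\Omega. \tag{2}
$$
Attacks with $\Sigma_*\in\Omega$ are undetectable. Membership in the affine hull is automatic when $\Omega$ is full-dimensional. In the vehicle example of [1], it holds for every diagonal $\Sigma_S$.

We choose affine coordinates $\theta\in\mathbb R^{d-1}\mapsto\Sigma(\theta)$ on the hull with $\Sigma(0)=\Sigma_*$, and we regard $\Omega$ as a set of values of $\theta$. Thus $\mathbb E_0$ denotes expectation under attack.

### C. Tests and Their Gap

A test of length $\ell$ is a randomized decision based on $r_1,\dots,r_\ell$ and the watermark. This includes the tests of [1], [3]. By (1), the residuals are independent of the watermark under both hypotheses. A test is therefore described by its alarm probability $\mathcal T(r_1,\dots,r_\ell)\in[0,1]$, and
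$$
\operatorname{gap}(\mathcal T)=\max_{\theta\in\Omega}\mathbb E_\theta\mathcal T-\min_{\theta\in\Omega}\mathbb E_\theta\mathcal T .
$$

### D. Cited Results

We abbreviate plurisubharmonic as psh, and use the basic properties of such functions freely. We also use three theorems. In the last two, $O\subset\mathbb C^s$ is open and convex, and $\psi$ is psh on $O$.

- **Szegő's theorem** [16]. Let $f(\omega)$ be a continuous Hermitian matrix symbol. The eigenvalue counting measure of its $n$-block Toeplitz matrix, divided by $n$, converges weakly to the $\omega$-average of that of $f(\omega)$.
- **Hörmander's estimate** [17, Theorem 4.4.2]. Let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int_O|g|^2e^{-\psi}<\infty$. Then $\bar\partial W=g$ has a solution with $\int_O|W|^2e^{-\psi}(1+|\cdot|^2)^{-2}\le\int_O|g|^2e^{-\psi}$.
- **Ohsawa's extension theorem** [18]. Let $V$ be an affine subspace of codimension $j$. Every holomorphic $E_1$ on $O\cap V$ with $\int_{O\cap V}|E_1|^2e^{-\psi}<\infty$ has a holomorphic extension $E$ to $O$ with
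$$\int_O|E|^2e^{-\psi}\big(1+\operatorname{dist}(\cdot,V)^2\big)^{-j-1}\le C_j\int_{O\cap V}|E_1|^2e^{-\psi}.$$

## III. The Fairness Exponent

From now on, $c$ and $C$ also denote positive constants that may change from line to line.

### A. Fixed But Unknown Noise Covariance

The exponent depends on complex values of the covariance. Let $\Gamma=X+iY$, with $X=\operatorname{Re}\Gamma\succ0$ and $Y$ Hermitian, and put $Q=\operatorname{Re}(\Gamma^{-1})=\Gamma^{-1}X\Gamma^{-*}$. Define
$$
\Phi(\Gamma)=\tfrac12\log\frac{|\det\Gamma|}{\det X},\qquad
\mathcal J(\Gamma)=\tfrac12\big(\operatorname{tr}(Q-I)-\log\det Q\big).
$$
Both are nonnegative. We have $\Phi=\frac14\sum_j\log(1+\mu_j^2)$, where the $\mu_j$ are the singular values of $X^{-1/2}YX^{-1/2}$. Thus increasing $X$ cannot increase $\Phi$. Also, $\Phi$ is invariant under congruence and inversion.

On complex symmetric matrices, $\Phi$ is psh because $-\log\det X$ is convex. There the centered Gaussian density $p_\Gamma$ depends holomorphically on $\Gamma$, and
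$$
|p_\Gamma|=e^{\Phi(\Gamma)}\,p_{Q^{-1}}. \tag{3}
$$

Let $U$ be the set of $\theta\in\mathbb C^{d-1}$ such that $\Sigma(\operatorname{Re}\theta)+N(\omega)\succeq cI$ almost everywhere, for some $c>0$. It is open and convex, and it contains $\Omega$ and $0$. Our obstacle is
$$
\varphi(\theta)=\big\langle\Phi(\Sigma(\theta)+N)\big\rangle ,
$$
which vanishes at real points. A *barrier of depth $R$* is a psh function $\psi$ on $U$ with
$$
\psi\le\varphi\ \text{ on }U,\qquad \psi(0)=0,\qquad \psi\le-R\ \text{ on }\Omega .
$$
Define
$$
R^*=\sup\{R:\text{a barrier of depth }R\text{ exists}\}. \tag{FE}
$$
This number does not depend on $B$, $K$, $L$ or the watermark.

We also need the Kullback–Leibler rate. Put
$$
\begin{aligned}
M_\theta&=(\Sigma_*+N)^{-1/2}(\Sigma(\theta)+N)(\Sigma_*+N)^{-1/2},\\
D(\theta)&=\tfrac12\big\langle\operatorname{tr}(M_\theta^{-1}-I)+\log\det M_\theta\big\rangle .
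\end{aligned}
$$
The matrix $M_\theta$ is affine in $\theta$, with coefficients bounded in $\omega$. On compact subsets of $U$ we have $\operatorname{Re}M_\theta\succeq cI$. Hence $D$ is holomorphic on $U$. At real points it is the divergence rate from the attacked process to the process with parameter $\theta$. Let $D_*=\min_\Omega D>0$.

**Lemma 1.** *The function $\varphi$ is smooth and strictly psh, and $-\operatorname{Re}D\le\varphi$. The function $\sigma=\varphi+\frac12\operatorname{Re}D$ satisfies $\sigma\ge c\min(|\theta|^2,1)$ on $U$, and $\sigma\to\infty$ as $|\theta|\to\infty$.*

*Proof.* Up to a pluriharmonic term, $\varphi$ equals $-\frac12\langle\log\det M_{\operatorname{Re}\theta}\rangle$, whose Hessian in $\operatorname{Re}\theta$ is positive definite. Direct substitution gives
$$
\varphi+\operatorname{Re}D=\langle\mathcal J(M_\theta)\rangle\ge0,\qquad \sigma=\tfrac12\langle(\Phi+\mathcal J)(M_\theta)\rangle .
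$$
The function $\Phi+\mathcal J$ vanishes only at $I$. Its sublevel sets are compact: a bound on $\mathcal J$ confines $\operatorname{Re}(\Gamma^{-1})$ to a compact set of positive definite matrices, and a bound on $\Phi(\Gamma^{-1})$ then confines the imaginary part.

If $|\theta|\to\infty$, then $\|M_\theta\|\to\infty$ almost everywhere, so $\sigma\to\infty$ by Fatou's lemma. If $\sigma(\theta_j)\to0$, then along a subsequence $M_{\theta_j}\to I$ almost everywhere, which forces $\theta_j\to0$. So $\sigma$ is bounded below outside each neighborhood of $0$. Near $0$, use the expansion $(\Phi+\mathcal J)(\Gamma)=\frac14\|\Gamma-I\|_F^2+O(\|\Gamma-I\|^3)$. ∎

The residuals are correlated, but independent pieces can be extracted from them. Let $T_n(\theta)$ be the covariance of $(r_1,\dots,r_n)$. Project this vector onto the orthogonal complement of the range of the $n$-step observability matrix of $(A+LC,C)$. This removes at most $p$ dimensions. By (1), the resulting *parity vector* depends only on the noises at times $1,\dots,n$.

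Let $\Gamma_n(\theta)$ be its covariance. Both $T_n$ and $\Gamma_n$ are affine in $\theta$, so they extend to complex $\theta$. Put
$$
U_n=\{\theta:\operatorname{Re}\Gamma_n(\theta)\succ0\},\qquad \varphi_n=\tfrac1n\Phi(\Gamma_n).
$$

**Lemma 2.**

*(a) We have $U\subset U_n$. Both $\varphi_n$ and $\frac1n\Phi(T_n)$ converge to $\varphi$ locally uniformly on $U$, with all derivatives. The map $\Gamma_n$ is injective for large $n$.*

*(b) We have $\varphi_n(s\theta)\le\varphi_n(\theta)$ for $\theta\in U_n$ and $0<s<1$.*

*(c) Fix $0<s<1$ and $\rho>0$. For large $n$, the sets $\{s\theta:\theta\in U_n,\ |\theta|\le\rho\}$ lie in one compact subset of $U$.*

*Proof.* For real $\theta$ and $t$, the symbol of $T_n(\theta)-tT_n(0)$ is congruent to $M_\theta-tI$. Count positive eigenvalues using Szegő's theorem, for $t$ outside a countable set. This shows that the normalized eigenvalue measure of $T_n(0)^{-1}T_n(\theta)$ converges to the average of that of $M_\theta$. The same holds for $\Gamma_n$, because compression changes each count by at most $p$.

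Matrix inequalities between symbols pass to $T_n$ and $\Gamma_n$. Hence $U\subset U_n$, and the holomorphic functions $\frac1n\log\det(\Gamma_n(0)^{-1}\Gamma_n(\theta))$ are locally uniformly bounded on $U$. They converge to $\langle\log\det M_\theta\rangle$ at real points. By Vitali's theorem they converge on $U$, with all derivatives. The same argument applies to $T_n$. The limit has a nonsingular Hessian at $0$, so $\Gamma_n$ is eventually injective. This proves (a).

Part (b) follows from $\Gamma_n(s\theta)=s\Gamma_n(\theta)+(1-s)\Gamma_n(0)$ and the monotonicity of $\Phi$.

For (c), let $\theta$ be a limit point of a bounded sequence $\theta_n\in U_n$. Along a subsequence, $\Gamma_n(\operatorname{Re}\theta)\succeq-o(1)\Gamma_n(0)$. So the limiting eigenvalue measure has no mass on $(-\infty,0)$, and $M_{\operatorname{Re}\theta}\succeq0$ almost everywhere. Thus $s\theta\in U$. The set of such limit points with $|\theta|\le\rho$ is compact, which gives the claim. ∎

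We first show that a fair test with any appreciable power produces a barrier.

**Lemma 3.** *Suppose $\operatorname{gap}(\mathcal T_\ell)\le e^{-\ell R}$ for large $\ell$. Fix $\theta_1\in\Omega$ and put $F_\ell(\theta)=\mathbb E_\theta\mathcal T_\ell-\mathbb E_{\theta_1}\mathcal T_\ell$. If $\limsup\frac1\ell\log|F_\ell(0)|=0$, then $R\le R^*$.*

*Proof.* By (3), $F_\ell$ extends holomorphically to $U$, and
$$\psi_\ell:=\tfrac1\ell\log|F_\ell|\le\tfrac1\ell\Phi(T_\ell).$$
Let $\psi$ be the upper semicontinuous regularization of $\limsup\psi_\ell$. By Lemma 2(a), $\psi$ is psh, $\psi\le\varphi$ and $\psi(0)=0$.

Each $\theta\in\Omega$ is a corner of a nondegenerate real parallelepiped inside $\Omega$, on which $\psi_\ell\le-R$. The $\psi_\ell$ are uniformly bounded above near $\theta$. Apply the two-constants theorem on a slit disc in each edge direction in turn. This gives $\psi_\ell(\theta')\le-R+o(1)$ as complex $\theta'\to\theta$, uniformly in large $\ell$. Hence $\psi(\theta)\le-R$. ∎

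Turning a barrier into a test takes four steps. The first enlarges the contact point $0$ to an open set.

**Lemma 4.** *Let $0<R<R^*$. For large $n$ there is a locally bounded psh function $\psi\le\varphi_n$ on $U_n$ such that $\psi=\varphi_n$ near $0$, and $\psi\le-R$ on a complex neighborhood of $\Omega$.*

*Proof.* Take $R<R_1<R^*$ and a barrier $\psi_0$ of depth greater than $R_1$. For small $t>0$, the function
$$
\psi_1=(1-2t)\psi_0+t\varphi-\tfrac t2\operatorname{Re}D
$$
satisfies $\psi_1(0)=0$ and $\psi_1\le\varphi-t\sigma$. By upper semicontinuity, $\psi_1<-R_1$ near $\Omega$. Moreover, $\psi_1-t\varphi$ is psh.

Write $\mathbb B_\rho$ for the ball of radius $\rho$ about $0$. Choose $\rho$ with $\overline{\mathbb B}_{2\rho}\subset U\setminus\Omega$. Let $\chi\in C_c^\infty(\mathbb B_{2\rho})$ take values in $[0,1]$ and equal $1$ on $\mathbb B_\rho$. By Lemma 1, there are $\epsilon\in(0,1)$ and $\bar\rho>2\rho$ such that $\Omega\subset\mathbb B_{\bar\rho}$ and
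$$
t\sigma\ge\epsilon\ \text{ outside }\mathbb B_{\rho/2},\qquad t\sigma\ge R_1+1\ \text{ outside }\mathbb B_{\bar\rho/2}.
$$
For complex $\beta$ with $|\beta|<\eta$, define on $U_n\cap\mathbb B_{2\bar\rho}$
$$
\tau_\beta(\theta)=s(\theta-\beta),\qquad e_\beta=\varphi_n-\varphi\circ\tau_\beta,\qquad \psi^\beta=\psi_1\circ\tau_\beta+\chi e_\beta .
$$
We choose $s<1$ close to $1$, then $\eta$ small, and then $n$ large.

By Lemma 2(c), these functions are well defined. By Lemma 2(a) and (b), $e_\beta\ge-\epsilon$ everywhere, and $e_\beta$ is as small as we wish in $C^2(\mathbb B_{2\rho})$. The strictly psh term $t\varphi\circ\tau_\beta$ therefore absorbs $\chi e_\beta$, so $\psi^\beta$ is psh. Furthermore,
$$
\psi^\beta-\varphi_n\le-t\,\sigma\circ\tau_\beta-(1-\chi)e_\beta .
$$
The right side is at most $0$ everywhere, and at most $-R_1$ outside $\mathbb B_{\bar\rho}$. We also have $\psi^\beta(\beta)=\varphi_n(\beta)$, and $\psi^\beta\le-R_1$ on a neighborhood of $\Omega$ that is independent of $\beta$.

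Let $\psi$ be the maximum of $\varphi_n-R_1$ and the regularized supremum of the $\psi^\beta$. It equals $\varphi_n-R_1$ for $\bar\rho<|\theta|<2\bar\rho$, so it extends by that formula to a psh function on $U_n$. It equals $\varphi_n$ on $\mathbb B_\eta$. Since $\varphi_n=0$ on $\Omega$, it is at most $-R$ near $\Omega$. ∎

The second step is an approximate converse to (3). Let $\mathbb T$ be the set of complex symmetric $h\times h$ matrices with positive definite real part, and put $\kappa(\Gamma)=\|\Gamma\|+\|(\operatorname{Re}\Gamma)^{-1}\|$.

**Lemma 5.** *Given $h$ and $J\ge0$, there are $j$ and $C$ such that the following holds for all $k\ge2$. Let $E$ be holomorphic on $\mathbb T$ with $|E|\le\kappa^Je^{k\Phi}$. Then there is a function $g$ with $|g|\le k^C\kappa^J$ such that $\mathbb E\,g(\hat S)=E(\Gamma)$ for every real $\Gamma\succ0$. Here $\hat S$ is the uncentered sample covariance of $k+j$ independent $\mathcal N(0,\Gamma)$ vectors.*

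*Proof.* Put $\nu=(k+j)/2$, $h'=(h+1)/2$ and $\Psi(\Lambda)=E(\Lambda^{-1})(\det\Lambda)^{-\nu}$. Write $\Lambda=X^{1/2}(I+iY)X^{1/2}$. Then
$$\kappa(\Lambda^{-1})\le\kappa(X)(1+\|Y\|^2),\qquad |\det\Lambda|\ge(1+\|Y\|^2)^{1/2}\det X.$$
Since $\Phi(\Lambda^{-1})=\Phi(\Lambda)$, it follows that
$$
|\Psi(\Lambda)|\le\kappa(X)^J(\det X)^{-\nu}(1+\|Y\|^2)^{J-j/4}.
$$
Take $j\ge h$ large enough that the last factor is integrable. Let $G$ be the inverse Laplace transform of $\Psi$, computed on the plane $\operatorname{Re}\Lambda=X$. It does not depend on $X$, by Cauchy's theorem. The change of variables to $Y$ has Jacobian $(\det X)^{h'}$, so
$$
|G(S)|\le C\kappa(X)^J(\det X)^{h'-\nu}e^{\operatorname{tr}XS}\quad\text{for all }X\succ0. \tag{4}
$$
If $v^{\mathsf T}Sv<0$ for some $v$, then taking $X=I+tvv^{\mathsf T}$ with $t\to\infty$ shows that $G(S)=0$. Fourier inversion gives $\Psi(\Lambda)=\int_{S\succ0}G(S)e^{-\operatorname{tr}\Lambda S}\,dS$.

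With $\Lambda=\Gamma^{-1}$, the matrix $\nu\hat S$ has the Wishart density
$$(\det\Lambda)^\nu(\det S)^{\nu-h'}e^{-\operatorname{tr}\Lambda S}/\gamma_\nu,$$
where $\gamma_\nu\le k^C(\nu/e)^{h\nu}$ by Stirling's formula. So $g(\hat S)=\gamma_\nu\,G(\nu\hat S)\det(\nu\hat S)^{h'-\nu}$ has mean $E(\Gamma)$. Taking $X=\hat S^{-1}$ in (4) gives the bound on $g$. ∎

The third step corrects an ordinary test by a uniformly small amount, so that its mean nearly vanishes on $\Omega$.

**Lemma 6.** *Let $0<R<R^*$ and $\epsilon>0$. For arbitrarily large $b$, there is a function $f$ of $r_1,\dots,r_b$ that depends only on the noises at times $1,\dots,b$ and satisfies*
$$
-\epsilon\le f\le1+\epsilon,\qquad \mathbb E_0f>1-\epsilon,\qquad \max_{\theta\in\Omega}|\mathbb E_\theta f|\le e^{-bR}.
$$

*Proof.* Take $R<R_1<R^*$. Fix $n$ and $\psi$ from Lemma 4 for $R_1$, with $\Gamma_n$ injective. The parity vectors of successive blocks of length $n$ are i.i.d. Let $h$ be their dimension, and normalize them so that $\Gamma_n(0)=I$. Choose $\rho$ with $\psi=\varphi_n$ on $\mathbb B_{2\rho}$, and a cutoff $\chi$ as before. Below, $k$ is a large even integer, and constants do not depend on it.

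*An initial test.* Let $f_0$ indicate that the sample covariance of the first $k/2$ parity vectors is within $\gamma$ of $I$ in operator norm. Then $\mathbb E_0f_0\to1$. By (3), $F(\theta)=\mathbb E_\theta f_0$ is holomorphic on $U_n$, and
$$
|F(\theta)|\le e^{kn\varphi_n(\theta)/2}\ \mathbb P_{Q^{-1}}(f_0=1),\qquad Q=\operatorname{Re}\big(\Gamma_n(\theta)^{-1}\big).
$$
Outside $\mathbb B_\rho$, the quantity $(\Phi+\mathcal J)(\Gamma_n(\theta))$ is bounded below. So, for a small fixed $\gamma$, either $\varphi_n(\theta)\ge c$ or $\|Q^{-1}-I\|\ge2\gamma$. In the second case, a chi-square tail bound along one eigenvector shows that the probability is at most $e^{-ck}$. In both cases,
$$
|F|\le e^{kn\varphi_n-ck}\quad\text{on }U_n\setminus\mathbb B_\rho. \tag{5}
$$

*A holomorphic correction.* On the support of $\bar\partial\chi$ we have $\psi=\varphi_n$. Hörmander's estimate and (5) give $W$ with $\bar\partial W=F\,\bar\partial\chi$ and
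$$
\int_{U_n}|W|^2e^{-2kn\psi}(1+|\theta|^2)^{-2}\le Ce^{-2ck}. \tag{6}
$$
The function $E_1=(1-\chi)F+W$ is holomorphic. Near $\Omega$, the function $W=E_1-F$ is holomorphic and $\psi\le-R_1$. So (6) and the mean value inequality give
$$
|E_1-F|\le Ce^{-knR_1}\quad\text{on }\Omega. \tag{7}
$$
Since $\psi\le\varphi_n$, the bounds (5) and (6) also give
$$
\int_{U_n}|E_1|^2e^{-2kn\varphi_n}(1+|\theta|^2)^{-d}\le Ce^{-2ck}.
$$

*Realizing the correction.* The map $\Gamma_n$ identifies $U_n$ with an affine slice of $\mathbb T$. Apply Ohsawa's theorem with the weight $2k\Phi+d\log(1+\|\Gamma\|_F^2)$. This extends $E_1$ to a holomorphic $E$ on $\mathbb T$ with
$$
\int_{\mathbb T}|E|^2e^{-2k\Phi}(1+\|\Gamma\|_F^2)^{-C}\le Ce^{-2ck}.
$$
Because $|\nabla\Phi|\le C\kappa$, the function $k\Phi$ varies by $O(1)$ on the ball of radius $1/(k\kappa(\Gamma))$ about $\Gamma$. The mean value inequality on that ball gives $|E|\le k^Ce^{-ck}\kappa^Je^{k\Phi}$ for a fixed $J$. Lemma 5 now supplies a function $g$ of the sample covariance $\hat S$ of $k+j$ parity vectors, with
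$$\mathbb E_\theta g=E_1(\theta)\ \text{ on }\Omega,\qquad |g|\le k^Ce^{-ck}\kappa(\hat S)^J.$$

Put $b=n(k+j)$ and
$$
f=f_0-\mathbf 1\{\kappa(\hat S)\le k\}\,\operatorname{Re}g .
$$
Then $\sup|f-f_0|\to0$, which gives the first two claims.

The diagonal entries of $\hat S$ and $\hat S^{-1}$ are scaled chi-square and inverse chi-square variables with $k+O(1)$ degrees of freedom. Hence $\mathbb E_\theta\kappa(\hat S)^{k/4}\le C^k$ uniformly on $\Omega$. The truncation therefore changes the mean by at most $C^kk^{J-k/4}$, which decays faster than every exponential. With (7), this gives $|\mathbb E_\theta f|\le Ce^{-knR_1}\le e^{-bR}$ on $\Omega$ for large $k$. ∎

The last step combines many blocks through a linear code. The blocks need not have the same distribution, which will let us handle drift.

**Lemma 7.** *For each $\delta\in(0,1)$ there are $q$ and $\epsilon>0$ with the following property. Fix $\alpha_0\in(0,1)$. For large $k$, there is a randomized test on $k$ independent variables $f_1,\dots,f_k\in[-\epsilon,1+\epsilon]$ such that:*

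*(a) if every $\mathbb Ef_i\ge1-\epsilon$, it alarms with probability at least $1-e^{-2\epsilon^2k}$;*

*(b) if every $|\mathbb Ef_i|\le\Delta\le1$, its alarm probability is within $(q\Delta^{1-\delta})^k$ of $\alpha_0$.*

*Proof.* Take a prime $q$ with $q^{\delta/2}>2$. Take $\epsilon\le1/q$ so small that at most $q^{\delta k/4}$ words in $\mathbb F_q^k$ have Hamming weight at most $3\epsilon k$.

Put $t=\lfloor\delta k/2\rfloor$. There is a matrix $G\in\mathbb F_q^{t\times k}$ such that $a^{\mathsf T}G$ has at least $(1-\delta)k$ nonzero entries for every $a\ne0$. Indeed, a uniformly random matrix fails with probability at most $q^t2^kq^{-\delta k}<1$.

Given the $f_i$, draw independent symbols $s_i\in\mathbb F_q$ with
$$
\mathbb P(s_i=x\mid f_i)=\frac1q+\frac{f_i}{1+\epsilon}\Big(\mathbf 1\{x=0\}-\frac1q\Big).
$$
Let $\mathcal A\subset\mathbb F_q^t$ be the image under $G$ of the words of weight at most $3\epsilon k$. Its density is at most $q^{1-\delta k/4}$, which tends to zero. Alarm if $Gs\in\mathcal A$. Otherwise, alarm with the fixed probability that makes the total equal to $\alpha_0$ when $Gs$ is uniform.

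In case (a), $\mathbb P(s_i\ne0)\le2\epsilon$, and Hoeffding's inequality gives the claim.

In case (b), each nontrivial character of $s_i$ has mean $\mathbb Ef_i/(1+\epsilon)$. So each nontrivial character of $Gs$ has mean at most $\Delta^{(1-\delta)k}$ in modulus. By Fourier inversion, $Gs$ is within $q^t\Delta^{(1-\delta)k}$ of uniform in total variation. ∎

We can now state the main result.

**Theorem 1.** *Assume the model of Sect. II, including (2), and define $R^*$ by (FE).*

*(a) Let $0<R<R^*$ and $\alpha_0\in(0,1)$. There are tests $\mathcal T_\ell$ and $c>0$ such that, for large $\ell$,*
$$
\max_{\theta\in\Omega}|\mathbb E_\theta\mathcal T_\ell-\alpha_0|\le\tfrac12e^{-\ell R},\qquad \mathbb E_0\mathcal T_\ell\ge1-e^{-c\ell}.
$$

*(b) Let $R>R^*$, and suppose $\operatorname{gap}(\mathcal T_\ell)\le e^{-\ell R}$ for large $\ell$. Then there is $c>0$ such that, for large $\ell$,*
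$$
\max_{\theta\in\Omega}|\mathbb E_0\mathcal T_\ell-\mathbb E_\theta\mathcal T_\ell|\le e^{-c\ell}.
$$

*Proof.* Part (b) follows from Lemma 3. For (a), choose $R_1<R^*$ and $\delta$ with $(1-\delta)R_1>R$. Take $q$ and $\epsilon$ from Lemma 7. Take $f$ from Lemma 6 for $R_1$, with $b$ so large that
$$
q\,(2e^{-bR_1})^{1-\delta}<e^{-bR}. \tag{8}
$$
Evaluate $f$ on $k=\lfloor\ell/b\rfloor$ consecutive blocks. The values are independent, so Lemma 7 applies. ∎

The detector does not need to know the attack in advance.

**Corollary 1.** *Let $\mathcal K$ be a compact set of attacked covariances satisfying (2), and let $0<R<\inf_{\mathcal K}R^*$. Then one sequence of tests has gap at most $e^{-\ell R}$ for large $\ell$, and has detection probability tending to one uniformly on $\mathcal K$.*

*Proof.* The condition $\mathbb E_0f>1-\epsilon$ persists under small changes of $\Sigma_*$. So $\mathcal K$ has a finite open cover in which each set is served by one sequence of tests from Theorem 1(a). Give these tests a common level $\alpha_0$ and a rate larger than $R$.

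Use the parity vectors from the first $\lfloor\sqrt\ell\rfloor$ steps to estimate the covariance. Since $\Gamma_n$ is injective, we can select a set of the cover that contains $\Sigma_*$ with probability tending to one, uniformly on $\mathcal K$. Run its test on the remaining steps. The inputs to that test are independent of the selection. The false alarm rate is therefore a convex combination of numbers within $\frac12e^{-\ell R}$ of $\alpha_0$. ∎

Next we compare $R^*$ with the Chernoff–Stein exponent.

**Theorem 2.** *Under the assumptions of Theorem 1, $D_*<R^*<\infty$.*

*Proof.* Consider the complex line through $0$ and an interior point of $\Omega$. It meets $\Omega$ in a segment. In this line, take a convex domain that contains $0$ and the segment and is relatively compact in $U$. Let $\varpi>0$ be the harmonic measure of the segment from $0$. The two-constants theorem gives $0\le-R\varpi+C$ for every barrier of depth $R$. Hence $R^*<\infty$.

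By Lemma 1, $-\operatorname{Re}D$ is a barrier of depth $D_*$. We deepen it near the minimizers of $D$.

For $\theta\in\Omega$, the function $s\mapsto D(s\theta)$ is strictly increasing on $[0,1]$. This is because $(1+s\mu)^{-1}+\log(1+s\mu)$ has derivative $s\mu^2/(1+s\mu)^2$. So every minimizer lies on a facet hyperplane of $\Omega$ that misses the origin. Write these hyperplanes as $\{\lambda_j=1\}$ with $\lambda_j$ linear, and put $P=\prod_j(1-\lambda_j^2)$. Then $P$ vanishes at the minimizers, $P(0)=1$, and $\log|P|\le C|\theta|^2$.

By Lemma 1, choose a ball $\mathbb B_\rho\supset\Omega$ outside which $\sigma\ge D_*+2$. Then choose $\epsilon>0$ with $\epsilon\log|P|\le\min(\sigma,1)$ on $U\cap\mathbb B_{2\rho}$. On that set, define
$$
\psi=\max\big\{-\tfrac12\operatorname{Re}D+\epsilon\log|P|,\ \ \varphi-D_*-1\big\}.
$$
Since $-\frac12\operatorname{Re}D=\varphi-\sigma$, the second term dominates outside $\mathbb B_\rho$. So $\psi$ extends to a psh function on $U$, with $\psi\le\varphi$ and $\psi(0)=0$. On $\Omega$ it is nonpositive, and near the minimizers it equals $-D_*-1$. For small $t>0$, the barrier $t\psi-(1-t)\operatorname{Re}D$ therefore has depth greater than $D_*$. ∎

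**Remark 1.** The fixed level $\alpha_0$ is not essential. In Lemma 7 it may be as small as the density of $\mathcal A$. So the tests in Theorem 1(a) can also have exponentially small false alarm rates. When $R>D_*$, these rates are necessarily exponentially larger than the differences between them.

### B. Slowly Varying Unknown Noise Covariance

Now let $z_n$ have covariance $\Sigma_{Z_n}\in\Omega$. As in [1], the path is deterministic and unknown, and satisfies $\|\Sigma_{Z_n}-\Sigma_{Z_{n-1}}\|\le\xi$. Let $\operatorname{gap}_\xi(\mathcal T)$ be the supremum of the difference between the false alarm rates of two such paths. Detection is still measured at the constant attacked covariance $\Sigma_*$.

Let $R^*(\xi)$ be the supremum of the rates $R$ for which some tests have $\mathbb E_0\mathcal T_\ell\to1$ and $\operatorname{gap}_\xi(\mathcal T_\ell)\le e^{-\ell R}$ for large $\ell$. For fixed $\xi>0$, a path can cross the simplex a number of times proportional to $\ell$. So over a whole window, the drift is not a small perturbation.

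**Theorem 3.** *Under the assumptions of Theorem 1, for each $0<R<R^*$ there is $\xi>0$, independent of $\ell$, such that the tests of Theorem 1(a) satisfy $\operatorname{gap}_\xi(\mathcal T_\ell)\le e^{-\ell R}$ for large $\ell$. Consequently, $\lim_{\xi\downarrow0}R^*(\xi)=R^*$.*

*Proof.* Keep $f$, $b$ and $R_1$ from the proof of Theorem 1. Along any path, the values of $f$ on different blocks are independent. Since $f$ is bounded, its mean is a continuous function of the $b$ covariances in its block, which range over the compact set $\Omega^b$.

This mean is at most $e^{-bR_1}$ in modulus when the covariances coincide. By uniform continuity, it is at most $2e^{-bR_1}$ for all admissible paths once $\xi$ is small. Lemma 7 and (8) give the bound on the gap. Finally, $R^*(\xi)\le R^*$ by Theorem 1(b), because constant paths are admissible. ∎

## IV. Explicit Results

In this section there is no process noise, and only the scale of the measurement noise is uncertain:
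$$
\Sigma_W=0,\qquad \Omega=\{s\bar\Sigma:e^{-a}\le s\le e^a\},\qquad \Sigma_*=e^\mu\bar\Sigma,\qquad \mu>a>0. \tag{9}
$$

### A. Fixed Covariance

For parameters $\tau>0$ and $\beta>1$, define
$$
\rho(t)=\sqrt{\frac{\beta^2\tau^2-t^2}{\tau^2-t^2}},\qquad
Z(\lambda)=\frac1\pi\int_0^\tau\log\frac{\rho(t)+\lambda}{\rho(t)-\lambda}\,\frac{dt}{1+t^2}.
$$

**Theorem 4.** *Assume (9). There are $\tau$ and $\beta$ with $Z(1)=a$ and $Z(\beta)=\mu$. For any such pair,*
$$
R^*=\frac{m\tau}2\int_1^\beta\sqrt{\frac{\beta^2-\lambda^2}{\lambda^2-1}}\;Z'(\lambda)\,d\lambda . \tag{10}
$$

*Proof.* *The parameters.* For fixed $\tau$, the value $Z(1)$ decreases continuously and strictly from $\infty$ to $0$ as $\beta$ increases. So $Z(1)=a$ determines $\beta$ as a continuous function of $\tau$. Also,
$$
Z(\beta)-Z(1)=\frac2\pi\int_0^\tau\Big(\log\frac\tau t+\log\frac{\rho(t)+\beta}{\rho(t)+1}\Big)\frac{dt}{1+t^2}, \tag{11}
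$$
where the second logarithm lies in $[0,\log2]$. This difference tends to $0$ as $\tau\to0$ and to $\infty$ as $\tau\to\infty$. Hence a solution exists.

*A conformal map.* In the coordinate $\log s=x+iy$, the domain $U$ is the strip $|y|<\pi/2$, and $\varphi=-\frac m2\log\cos y$. On the upper half-plane, take the principal root
$$
g(\lambda)=\tau\sqrt{\frac{\lambda^2-\beta^2}{\lambda^2-1}} .
$$
On $(\beta,\infty)$ this is the inverse function of $\rho$. So on the real axis, $\operatorname{Im}Z=\arctan g$ for $|\lambda|>\beta$, and $\operatorname{Im}Z=0$ otherwise. These boundary values are Hölder continuous on $\mathbb R\cup\{\infty\}$, so $Z$ is continuous on the closed half-plane, including $\infty$.

The function $Z$ increases on $[-\beta,\beta]$, its imaginary part increases on $(\beta,\infty)$, and $\operatorname{Re}Z$ has the sign of $\operatorname{Re}\lambda$. By symmetry, $Z$ is injective on the boundary. It therefore maps the half-plane conformally onto a Jordan domain $G$. The boundary of $G$ consists of $[-\mu,\mu]$ and an arc $\gamma$.

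*The barrier.* Define a harmonic function on $G$ by $\psi(Z(\lambda))=\operatorname{Im}\int_\beta^\lambda g\,dZ$. It is continuous on $\overline G$ and satisfies $\psi_y+i\psi_x=g$. Let $R_0$ be the right side of (10). The values of $g$ give the following.

- On $\gamma$, $\nabla\psi=(0,\tan y)$, so $\psi=-\log\cos y$.
- For $y=0$ and $a<|x|<\mu$, we have $\psi_y=0$ and $\psi<0$.
- For $y=0$ and $|x|<a$, we have $\psi_y>0$ and $\psi=-2R_0/m$.
- In $G$, $\psi_x$ has the sign of $x$. Moving horizontally out to $\gamma$ shows that $\psi\le-\log\cos y$.

Extend $\psi$ evenly in $y$, and by $-\log\cos y$ to the rest of the strip. Apart from finitely many removable points, the extension is $C^1$ across $\gamma$ and its reflection, is harmonic across $a<|x|<\mu$, and has a convex kink across $|x|<a$. It is therefore subharmonic. So $\frac m2\psi$ is a barrier of depth $R_0$.

*Optimality.* Suppose $R^*>R_0$. Under (9), $U_n=U$ and $\varphi_n$ is a multiple of $\varphi$ with factor at most one. Lemma 4 then gives a subharmonic $\tilde\psi\le\varphi$ that is at most $-R_0$ on $[-a,a]$ and vanishes at all real points near $\mu$.

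Apply the maximum principle on the region enclosed by $\gamma$ and its reflection, with $[-a,a]$ removed. It gives $\tilde\psi\le\frac m2\psi$ there. But $\psi<0$ on $(a,\mu)$, which is a contradiction. ∎

**Remark 2.** The formula simplifies for wide uncertainty sets. Fix $\tau$ and let $\beta\downarrow1$, so that $a\to\infty$. In (10), substitute $\lambda^2=1+(\beta^2-1)v$ and use
$$\frac1\pi\int_0^1\sqrt{\frac{1-v}{v}}\,\frac{dv}{\zeta-v}=1-\sqrt{1-1/\zeta},\qquad \zeta=\frac{\tau^2}{\tau^2-t^2}.$$
Dominated convergence in (10) and (11) then gives
$$
\mu-a\to\frac2\pi\int_0^\tau\frac{\arctan t}t\,dt,\qquad
R^*\to\frac m2\Big(\tau\arctan\tau-\tfrac12\log(1+\tau^2)\Big).
$$
At $\tau=1$, the attacked variance is about $1.79$ times the largest admissible one. In this limit $R^*\approx0.219\,m$, whereas $D_*\approx0.104\,m$. The optimal test reaches a given very small gap with less than half the data needed by a test that suppresses its false alarms.

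### B. Varying Covariance

**Theorem 5.** *Assume (9). For each test $\mathcal T$ there is a test $\mathcal T'$ of the same length and detection probability such that $\operatorname{gap}_\xi(\mathcal T')=\operatorname{gap}(\mathcal T)$ for every $\xi\in[0,\infty]$. Hence $R^*(\xi)$ equals (10) at every drift speed.*

*Proof.* Whiten the residual vector by its covariance at $s=1$, and let $\mathcal E$ be its squared norm. This statistic is sufficient for constant $s$. So $\mathcal T'=\mathbb E[\mathcal T\mid\mathcal E]$ has the same alarm probability as $\mathcal T$ at every constant $s$.

Along any path in $\Omega$, the whitened vector has a covariance $V$ with $e^{-a}I\preceq V\preceq e^aI$. In polar coordinates, $\mathcal E$ has the law of $(\nu^{\mathsf T}V\nu)\,\chi^2_{m\ell}$, where $\nu$ is uniform on the sphere and independent of the chi-square factor. Since $\nu^{\mathsf T}V\nu\in[e^{-a},e^a]$, the false alarm rate of the path is an average of false alarm rates at constant covariances in $\Omega$. ∎

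## V. Conclusion

We determined how accurately a watermarking detector can equalize its false alarm rates over a simplex of covariances, against white noise injection that stays in the affine hull of the simplex. The optimal exponent is given by an obstacle problem. It strictly exceeds the Chernoff–Stein exponent, and it is approached under slow drift.

The results are asymptotic, and the tests are not designed for efficient implementation. At a fixed positive drift speed, we found the exact exponent only for scale uncertainty without process noise. Whether fast drift lowers it in other systems remains open.

## References

[1] M. Olfat, S. Sloan, P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Covariance-robust dynamic watermarking," arXiv:2003.13908, 2020.

[2] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, 2017.

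[3] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Dynamic watermarking for general LTI systems," in *IEEE CDC*, 2017.

[4] M. Hardt, E. Price, and N. Srebro, "Equality of opportunity in supervised learning," in *NeurIPS*, 2016.

[5] R. A. Wijsman, "Incomplete sufficient statistics and similar tests," *Ann. Math. Statist.*, vol. 29, 1958.

[6] Yu. V. Linnik, *Statistical Problems with Nuisance Parameters*. AMS, 1968.

[7] K. J. van Garderen and N. van Giersbergen, "A nearly similar powerful test for mediation," arXiv:2012.11342.

[8] L. Lami, "A doubly composite Chernoff–Stein lemma and its applications," arXiv:2510.06342, 2025.

[9] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[10] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *COLT*, 2017.

[11] A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson, "Approximate degree, secret sharing, and concentration phenomena," arXiv:1906.00326, 2019.

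[12] R. Berman, "Bergman kernels and equilibrium measures for line bundles over projective manifolds," *Amer. J. Math.*, vol. 131, 2009.

[13] E. Bedford and B. A. Taylor, "The Dirichlet problem for a complex Monge–Ampère equation," *Invent. Math.*, vol. 37, 1976.

[14] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Automat. Control*, vol. 29, 1984.

[15] P. Lacharme, "Post-processing functions for a biased physical random number generator," in *Fast Software Encryption*, 2008.

[16] M. Miranda and P. Tilli, "Asymptotic spectra of Hermitian block Toeplitz matrices and preconditioning results," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.

[17] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[18] T. Ohsawa, "On the extension of $L^2$ holomorphic functions II," *Publ. RIMS*, vol. 24, 1988.
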